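\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Self-dual cones and a complete LMI hierarchy\\ for stability of bias-free ReLU feedback systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time linear systems in feedback with bias-free rectified linear units (ReLUs), with feedthrough of norm less than one. The standard linear matrix inequalities (LMIs) for their stability use the sign and complementarity constraints of the ReLU. We determine exactly what these LMIs can certify. With positive filters of sufficient order, they are feasible if and only if the loop is stable whenever the ReLU is replaced by the projection onto a self-dual cone. Appending auxiliary ReLU networks does not help. The gap to actual stability is unbounded: an explicit fifth-order loop with one ReLU is stable at every positive gain, yet all these LMIs fail at every gain from one upward. We then close the gap with the inequality $\phi(a+b)\le\phi(a)+\phi(b)$, where $\phi$ is the ReLU. Imposed on one auxiliary layer, it gives a hierarchy of LMIs that is necessary and sufficient for stability and involves only quadratic forms.
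\end{abstract}

\section{Introduction}

The graph of a rectified linear unit (ReLU) is cut out by two linear inequalities and one complementarity condition. This description underlies semidefinite methods for verifying neural networks \cite{RSL18} and for analyzing feedback loops that contain them. Magron et al.\ \cite{MEN24} combine it with integral quadratic constraints \cite{MR97} to obtain a primal linear matrix inequality (LMI) that certifies stability. A rank-one solution of the dual LMI gives a non-decaying trajectory along a ray, and they construct hierarchies that search for such rays.

This leaves two questions. What does infeasibility of the primal LMI say about the system when the dual solution has higher rank? And can the primal LMI be refined, within the same framework, until it certifies every stable system? We answer both for the systems of \cite{MEN24}, which are in continuous time, have no biases, and have feedthrough of norm less than one.

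The starting point is that the three ReLU constraints also describe the projection onto any self-dual cone. We therefore let the signals take values in a Hilbert space and replace the ReLU by such a projection. We obtain three exact characterizations.

\begin{center}
\begin{tabular}{lll}
Test & Feasible (at some order) if and only if & \\ \hline
Primal LMI of \cite{MEN24} & uniformly stable for switching cones & Theorem \ref{th:static}\\
With positive filters & stable for every constant cone & Theorem \ref{th:conic}\\
With filters and subadditivity & the ReLU system itself is stable & Theorem \ref{th:main}
\end{tabular}
\end{center}

The last two conditions differ even for one ReLU. Theorem \ref{th:gap} gives a loop with infinite gain margin for which the second test fails from a finite gain upward, whatever ReLU network is appended to the loop.

ReLU-specific multipliers are developed in \cite{RTG23,EDM24}. Noori, Hu, Dullerud and Seiler describe all static quadratic constraints of repeated ReLUs \cite{NHDS24} and construct dynamic ones in discrete time \cite{NHDS26}. The resulting stability conditions are sufficient. The idea of combining positive filters with copositive multipliers is taken from \cite{EWS22}. The closest precedents for Theorems \ref{th:conic} and \ref{th:gap} concern O'Shea--Zames--Falb multipliers. Kharitenko and Scherer \cite{KS24} show that the discrete-time test is exact for a vector-valued enlargement of the loop, and Kharitenko \cite{Kha26} shows that the test fails for some stable Lur'e systems. Those results treat a whole class of slope-restricted nonlinearities and do not cover the stronger multipliers available for the ReLU.

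Converse Lyapunov theorems offer another route to complete tests; see, e.g., \cite{AE18} for homogeneous polynomial vector fields. Such tests search over non-quadratic functions on the state space. Ours uses a quadratic Lyapunov function and an auxiliary system that sees only the ReLU channels. For given norm and decay bounds, its size does not depend on the state dimension. A finite certificate for every \emph{unstable} system should not be expected, since attractivity of ReLU flows on the orthant is undecidable \cite{BK26}.

\paragraph{Outline and novelty with respect to \cite{MEN24}}
The model and the unfiltered LMI come from \cite{MEN24}. Section \ref{sec:prelim} introduces the cone-valued systems. Section \ref{sec:filters} proves the first two characterizations, and Section \ref{sec:example} gives the example. Section \ref{sec:complete} proves the third through a characterization of completely positive matrices.

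\paragraph{Notation}
We write $\NN$ for the symmetric entrywise nonnegative matrices. A symmetric matrix $Q$ is copositive if $y^TQy\ge0$ for all $y\ge0$. A matrix is completely positive if it is the Gram matrix of entrywise nonnegative vectors. These last two classes are closed convex cones, dual to each other.

Hilbert spaces are real, and Euclidean means finite-dimensional. An element of $\cH^n$ is a column of $n$ vectors of $\cH$. We set $\ip xy=\sum_i\ip{x_i}{y_i}$ and $\Gamma(x)=(\ip{x_i}{x_j})_{i,j}$. Real matrices act on such columns by linear combination, which preserves their norms and definiteness. Maps on $\cH$ act entrywise, and linear ones commute with matrices. For a quadratic form $F$, the relation $F\prec0$ means that $F$ is negative definite.

\section{Setting and preliminary results}\label{sec:prelim}

\subsection{Problem statement}

Let $\phi(t)=\max(t,0)$, and let $\Phi$ apply $\phi$ entrywise. We consider
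\begin{equation}\label{eq:sys}
\Sigma:\qquad \dot x=Ax+Bw,\qquad z=Cx+Dw,\qquad w=\Phi(z),
\end{equation}
where $x\in\R^n$, $w\in\R^m$ and $\|D\|<1$. We do not require $A$ to be Hurwitz. With
\begin{equation}\label{eq:v}
v:=w-z=-Cx+(I-D)w,
\end{equation}
the relation $w=\Phi(z)$ is equivalent to $v\ge0$, $w\ge0$ and $v_iw_i=0$ for all $i$. Throughout, we put
\[
\delta:=1-\|D\|,\qquad \ell:=\|C\|/\delta,\qquad L:=\|A\|+\ell\|B\|.
\]

We call $\Sigma$ \emph{stable} if the origin is globally asymptotically stable. A number $T>0$ is a \emph{halving time} of a system if all its solutions satisfy $\|x(t)\|\le\|x(0)\|/2$ for all $t\ge T$. Asymptotic stability is uniform on compact sets and $\Sigma$ is positively homogeneous. Hence a stable $\Sigma$ has a halving time.

\subsection{Self-dual cones and conic stability}

A set $K\subset\cH$ is a \emph{self-dual cone} if it equals $K^*:=\{y:\ip y{y'}\ge0\ \forall y'\in K\}$. Examples are orthants, Lorentz cones and cones of positive semidefinite matrices. By Moreau's decomposition \cite{Mor62}, the metric projection $\Pi_K$ satisfies
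\begin{equation}\label{eq:moreau}
p=\Pi_K(y)\iff p\in K,\quad p-y\in K,\quad \ip p{p-y}=0.
\end{equation}
In that case $p-y=\Pi_K(-y)$. The map $\Pi_K$ is $1$-Lipschitz and positively homogeneous.

A set of vectors is \emph{acute} if all its pairwise inner products are nonnegative. The following fact is classical; see \cite{BF76}.

\begin{lemma}\label{le:acute}
Every acute set is contained in a self-dual cone.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:acute}]
By Zorn's lemma it lies in a maximal acute set $K$, and $K\subset K^*$. If $y\in K^*$, then $K\cup\{y\}$ is acute, so $y\in K$.
\end{proof}

Let $\Sigma_K$ be the system \eqref{eq:sys} with $x\in\cH^n$, $w\in\cH^m$ and $\Pi_K$ in place of $\phi$. By the contraction principle, $w=\Pi_K(Cx+Dw)$ has a unique solution $W_K(x)$, and $W_K$ is $\ell$-Lipschitz. Thus $\Sigma_K$ reads
\[
\dot x=f_K(x):=Ax+BW_K(x),
\]
where $f_K$ is $L$-Lipschitz and $f_K(0)=0$. If $K$ is an orthant, $\Sigma_K$ consists of uncoupled copies of $\Sigma$.

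Whenever \eqref{eq:v} holds and $\ip vw=0$, we have
\begin{equation}\label{eq:bound}
\|v\|^2+\|w\|^2=\|z\|^2\le\ell^2\|x\|^2,
\end{equation}
because $\|z\|\le\|C\|\|x\|+\|D\|\|z\|$.

\begin{definition}
The system $\Sigma$ is \emph{conically stable} if, for every self-dual cone $K$ in every Hilbert space, all solutions of $\Sigma_K$ tend to zero.
\end{definition}

\begin{lemma}\label{le:uniform}
If $\Sigma$ is conically stable, the systems $\Sigma_K$ have a common halving time.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:uniform}]
Suppose there is $T_0>0$ such that every solution of every $\Sigma_K$ reaches half its initial norm at some time in $[0,T_0]$. Iteration gives $\|x(t)\|\le e^{LT_0}2^{-\lfloor t/T_0\rfloor}\|x(0)\|$, and we are done.

Otherwise, for each integer $j$, some $\Sigma_K$ has a solution with $\|x(0)\|=1$ and $\|x(t)\|\ge1/2$ on $[0,j]$. Consider the kernel formed by the inner products between the entries of $(x(t),w(t))$ and those of $(x(t'),w(t'))$. On compact sets these kernels are bounded and Lipschitz, uniformly in $j$. A subsequence therefore converges locally uniformly. The limit is positive semidefinite, so it is the kernel of a continuous curve $(x,w)$ with entries in some Hilbert space.

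Define $v$ by \eqref{eq:v}. The following properties depend only on the kernel and pass to the limit:
\begin{itemize}
\item $\|x(t)-x(0)-\int_0^t(Ax+Bw)\|^2=0$ and $\|x(t)\|\ge1/2$ for all $t\ge0$;
\item $\ip{v_i(t)}{w_i(t)}=0$, and the set of all $v_i(t)$ and $w_i(t)$ is acute.
\end{itemize}
Choose a self-dual cone $K$ containing this set. By \eqref{eq:moreau}, $x$ solves $\Sigma_K$. It does not tend to zero, a contradiction.
\end{proof}

\section{Primal-dual LMIs with positive filters}\label{sec:filters}

\subsection{The filtered LMI and its dual}

Fix $\alpha>0$ and an integer $N\ge0$. Put $v^0=v$, $w^0=w$ and append the filters
\begin{equation}\label{eq:filter}
\dot v^k=\alpha(v^{k-1}-v^k),\qquad \dot w^k=\alpha(w^{k-1}-w^k)\qquad(k=1,\dots,N).
\end{equation}
Define
\[
\eta:=(x,v^1,w^1,\dots,v^N,w^N),\qquad g:=(v^0,w^0,\dots,v^N,w^N).
\]
The column $g$ has $d:=2m(N+1)$ entries. Both $g$ and $\dot\eta$ are linear expressions in $(\eta,w)$. Hence the derivative $\dot V$ of
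\[
V:=\eta^TP\eta+\sum_{k=1}^N\sigma_k\,(v^k)^Tw^k
\]
is a quadratic form in $(\eta,w)$ whose coefficients are linear in $(P,\sigma)$.

\medskip\noindent\textbf{Filtered LMI $\mathsf F(\alpha,N)$:} Find $P\succ0$, $\sigma\ge0$, $Q\in\NN$ and a diagonal $J$ such that
\begin{equation}\label{eq:F}
\dot V+g^TQg+v^TJw\prec0\quad\text{as a form in }(\eta,w).
\end{equation}
For $N=0$ the parameter $\alpha$ plays no role, and this is the primal LMI of \cite{MEN24}.

\begin{lemma}\label{le:dual}
If $\mathsf F(\alpha,N)$ is infeasible, there is $(\eta,w)\ne0$ with entries in a Euclidean space such that the entries of $g$ form an acute set and
\begin{align}
&\ip{c^T\dot\eta}{c^T\eta}\ge0&&\text{for every real vector }c,\label{eq:d1}\\
&\ip{\dot v^k}{w^k}+\ip{v^k}{\dot w^k}\ge0&&(k=1,\dots,N),\label{eq:d2}\\
&\ip{v_i}{w_i}=0&&(i=1,\dots,m).\label{eq:d3}
\end{align}
Here dots denote the right-hand sides in \eqref{eq:sys} and \eqref{eq:filter}.
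\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:dual}]
Since \eqref{eq:F} is strict, allowing $P\succeq0$ does not affect feasibility. The left-hand sides then form a convex cone that misses the negative definite forms. Separation gives a nonzero $H\succeq0$ whose trace pairing with each of them is nonnegative. Write $H=\Gamma((\eta,w))$ and vary $P$, $\sigma$, $J$ and $Q$ separately.
\end{proof}

\subsection{Exactness results}

Our first result interprets a dual solution of any rank in the unfiltered case.

\begin{theorem}\label{th:static}
The LMI $\mathsf F(\alpha,0)$ is feasible if and only if there is a common halving time for all systems $\dot x=f_{K(t)}(x)$, where $K(t)$ is a piecewise constant family of self-dual cones in a Euclidean space.
\end{theorem}

An \emph{extension} of $\Sigma$ is a system of the form \eqref{eq:sys}, again with feedthrough of norm less than one, whose four matrices are block lower triangular with upper left blocks $A,B,C,D$. Its additional states and ReLUs observe $\Sigma$ without acting on it. This covers appended bias-free feedforward networks of any depth, since the norm condition holds after multiplying layer $j$ by $\epsilon^j$ for small $\epsilon>0$.

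\begin{theorem}\label{th:conic}
The following conditions are equivalent.
\begin{itemize}
\item[(i)] $\Sigma$ is conically stable.
\item[(ii)] $\mathsf F(\alpha,N)$ is feasible for some $\alpha,N$.
\item[(iii)] Condition (ii) holds for some extension of $\Sigma$.
\end{itemize}
If $T$ is a common halving time of the systems $\Sigma_K$, then $\mathsf F(\alpha,N)$ is feasible whenever
\begin{equation}\label{eq:order}
\alpha\ge\max\{1/T,\ 72L^2Te^{4LT}\},\qquad N\ge\alpha T.
\end{equation}
\end{theorem}

The required filter length thus depends only on $LT$. The proofs rest on the next lemma, which turns a dual solution into an approximate trajectory. Its first step is a factorization of the kind used in \cite{Ran96}.

\begin{lemma}\label{le:euler}
Let $(\eta,w)$ have entries in a Euclidean space $\cH$ and satisfy \eqref{eq:d1}--\eqref{eq:d3}.
\begin{itemize}
\item[(a)] We have $\|(v^k,w^k)\|\le\ell\|x\|$ for $0\le k\le N$. In particular, $x=0$ implies $(\eta,w)=0$.
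\item[(b)] Suppose that $\|x\|=1$ and that \eqref{eq:order} holds for some $T>0$. Put $\varepsilon:=\delta e^{-4LT}/25$. Let $K\subset\cH$ be a self-dual cone such that each $(v^k,w^k)$ is within distance $\varepsilon\ell$ of $K^{2m}$. Then $T$ is not a halving time of $\Sigma_K$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:euler}]
By \eqref{eq:d1}, $\|c^T\eta\|\le\|c^T(\eta+\dot\eta/\alpha)\|$ for every $c$. Hence there is a linear map $R$ on $\cH$ with
\[
\|R\|\le1,\qquad R(\eta+\dot\eta/\alpha)=\eta.
\]
The filter rows of this identity read $v^k=Rv^{k-1}$ and $w^k=Rw^{k-1}$. Together with \eqref{eq:bound}, this proves (a).

For (b), put $x^k:=R^kx$. Apply powers of $R$ to the remaining rows and to \eqref{eq:v}. This gives
\begin{equation}\label{eq:euler}
x^{k-1}=x^k+\frac1\alpha(Ax^k+Bw^k),\qquad v^k=-Cx^k+(I-D)w^k.
\end{equation}
Moreover $\|x^k\|\le1$ and $\|Ax^k+Bw^k\|\le L$.

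We next bound $c_k:=\ip{v^k}{w^k}$. Write $\Delta v=v^{k-1}-v^k$, and define $\Delta w$ and $\Delta x$ in the same way. Expanding $c_{k-1}$ and using \eqref{eq:d2} and \eqref{eq:euler}, we get
\[
c_{k-1}-c_k\ \ge\ \ip{\Delta v}{\Delta w}\ \ge\ \delta\|\Delta w\|^2-\delta\ell\|\Delta x\|\|\Delta w\|\ \ge\ -\frac{\delta\ell^2L^2}{4\alpha^2}.
\]
Since $c_0=0$, it follows that $c_k\le k\delta\ell^2L^2/(4\alpha^2)$.

Let $\hat w=W_K(x^k)$ and $\hat v=-Cx^k+(I-D)\hat w$. These are orthogonal elements of $K^m$, and $\|(\hat v,\hat w)\|\le\ell$. As $v^k-\hat v=(I-D)(w^k-\hat w)$, we have
\begin{equation}\label{eq:approx}
\delta\|w^k-\hat w\|^2\le\ip{v^k-\hat v}{w^k-\hat w}
=c_k-\ip{v^k}{\hat w}-\ip{w^k}{\hat v}\le c_k+\varepsilon\ell^2.
\end{equation}

Set $k_0=\lceil\alpha T\rceil\le N$ and $t=k_0/\alpha\in[T,2T]$. Let $X$ be the polygonal path on $[0,t]$ with $X(t-k/\alpha)=x^k$. On the segment from $x^k$ to $x^{k-1}$, we have $\dot X=Ax^k+Bw^k$ and $\|X-x^k\|\le L/\alpha$. Using \eqref{eq:approx}, $\ell\|B\|\le L$ and $1/\alpha\le t$, we obtain
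\[
\|\dot X-f_K(X)\|\le L\Big(\frac L2\sqrt{\frac t\alpha}+\sqrt{\frac\varepsilon\delta}\Big)+\frac{L^2}\alpha
\le L\Big(\frac{3L}2\sqrt{\frac{2T}\alpha}+\sqrt{\frac\varepsilon\delta}\Big)
\le\frac9{20}Le^{-2LT}.
\]
Let $y$ solve $\Sigma_K$ with $y(0)=X(0)$. Gronwall's inequality gives $\|y(t)-x\|\le9/20$. Thus $\|y(0)\|\le1$ and $\|y(t)\|>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conic}]
Assume (ii). Take a solution of $\Sigma_K$ and start the filters at zero. Their impulse responses are nonnegative, so all entries of $g(t)$ lie in $K$. Evaluate $V$ and \eqref{eq:F} with inner products in place of scalar products. Then $\ip g{Qg}\ge0$, $\ip v{Jw}=0$ and $\ip{v^k}{w^k}\ge0$. Consequently
\begin{equation}\label{eq:lyap}
a_1\|\eta\|^2\le V\le a_2\|\eta\|^2,\qquad \dot V\le-a_3\|\eta\|^2,
\end{equation}
with positive constants independent of $K$. This proves (i).

Clearly (ii) implies (iii). Under (iii), the extension is conically stable by the preceding argument. Every solution of $\Sigma_K$ is the first block of a solution of the extension over $K$, so (i) follows.

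Finally, assume (i). Let $T$ be a common halving time, which exists by Lemma \ref{le:uniform}, and let \eqref{eq:order} hold. If $\mathsf F(\alpha,N)$ were infeasible, Lemmas \ref{le:dual} and \ref{le:euler}(a) would give a dual solution with $\|x\|=1$. By Lemma \ref{le:acute}, the entries of $g$ lie in a self-dual cone. This contradicts Lemma \ref{le:euler}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:static}]
For $N=0$, the derivation of \eqref{eq:lyap} only compares signals at the same instant. It therefore applies to switching cones and gives a common halving time.

Suppose the LMI is infeasible. Take a dual solution $(x,w)$ in a Euclidean space $\cH_0$. Then $x\ne0$. Let $K_0\subset\cH_0$ be a self-dual cone containing the entries of $v$ and $w$. By \eqref{eq:moreau}, $w=W_{K_0}(x)$. By \eqref{eq:d1},
\[
\Gamma(x+hf_{K_0}(x))\succeq\Gamma(x)\qquad(h>0).
\]
Put $\cH=\cH_0\oplus\R^n$, and let $X\in\cH^n$ satisfy $\Gamma(X)\succeq\Gamma(x)$. Choose $x'\in(\R^n)^n$ with $\Gamma(x')=\Gamma(X)-\Gamma(x)$. Then $X=U(x\oplus x')$ for an orthogonal map $U$ of $\cH$. For the self-dual cone $K=U(K_0\times\R^n_+)$, the vector field splits along the two summands. Hence $\Gamma(X+hf_K(X))\succeq\Gamma(x)$.

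Starting from $x\oplus0$, we can therefore choose a cone at each step so that all Euler iterates have norm at least $\|x\|$. Fix $T$ and take $h=T/j$. All $f_K$ are $L$-Lipschitz and vanish at zero, so the Euler error at time $T$ is $O(h)$, uniformly in the cones. For large $j$, the number $T$ is not a halving time of the resulting switched system.
\end{proof}

\section{An example with a single ReLU}\label{sec:example}

We now show that conic stability can be far stronger than stability. Let
\[
Z(s):=\frac{32(27s^2+1)}{(s+1)^3}+\frac{4376\,s}{182s^2+s+1}.
\]

\begin{theorem}\label{th:gap}
Let $\kappa>0$, and let $(A,B,C,0)$ be a minimal realization of $-\kappa Z$. Thus $n=5$, $m=1$ and $A$ is Hurwitz.
\begin{itemize}
\item[(i)] $\Sigma$ is stable for every $\kappa>0$.
\item[(ii)] For every $\kappa\ge1$, the system $\Sigma_K$ has a non-decaying solution when $K$ is the three-dimensional Lorentz cone. Hence all filtered LMIs are infeasible, for $\Sigma$ and for each of its extensions.
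\end{itemize}
\end{theorem}

Part (i) uses the following elementary inequality. The integration by parts in its proof is familiar from the theory of thin-film equations \cite{Ber96}.

\begin{lemma}\label{le:ineq}
Let $y\in C^2(\R)$ be nonnegative, with $y,\dot y,\ddot y$ decaying exponentially at $\pm\infty$. Then $\int(81\ddot y^2-30\dot y^2+y^2)\ge0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:ineq}]
For $\epsilon>0$, put $u=\dot y^2/(y+\epsilon)$. The derivative of $\dot y^3/(y+\epsilon)$ is $3\ddot yu-u^2$, so $3\int\ddot yu=\int u^2$. Therefore
\[
0\le\int(9\ddot y-6u+y)^2=\int(81\ddot y^2-18\dot y^2+y^2-12uy).
\]
Since $\dot y=0$ wherever $y=0$, the function $uy$ increases to $\dot y^2$ as $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
(i) Write $Zw$ for the zero-state response to a continuous input $w\ge0$. We claim that $\int_0^tw\,Zw\ge0$ for all $t$. By causality, we may set $w=0$ outside $[0,t]$ and integrate over $\R$.

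The second term of $Z$ has nonnegative real part on the imaginary axis, so its contribution is nonnegative. For the first term, let $y\ge0$ be the response of $(s+1)^{-3}$ to $w$. We have
\[
\operatorname{Re}\big[(1-27\omega^2)(1-\ii\omega)^3\big]=81\omega^4-30\omega^2+1.
\]
By Parseval's identity, the contribution is $32\int(81\ddot y^2-30\dot y^2+y^2)$. Lemma \ref{le:ineq} proves the claim.

Along a solution of $\Sigma$, we have $w^2=wz$ and $z=z_0-\kappa Zw$, where $z_0(t)=Ce^{At}x(0)$. Hence $\int_0^tw^2\le\int_0^twz_0$ for all $t$, and $\|w\|_{L_2}\le\|z_0\|_{L_2}$. Since $A$ is Hurwitz, $x(t)$ tends to zero and is bounded by a constant multiple of $\|x(0)\|$.

(ii) Let $K=\{(y_0,y_1)\in\R\times\mathbb C:y_0\ge|y_1|\}$. Suppose that $\lambda\ge0$ and $s_0\in\mathbb C$ satisfy
\begin{equation}\label{eq:balance}
\operatorname{Re}s_0=\lambda,\qquad Z(s_0)+Z(\lambda)+2/\kappa=0.
\end{equation}
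Consider
\[
w(t)=(e^{\lambda t},e^{s_0t}),\qquad
x(t)=\big((\lambda I-A)^{-1}Be^{\lambda t},\ (s_0I-A)^{-1}Be^{s_0t}\big).
\]
Then $\dot x=Ax+Bw$ and
\[
v(t)=(1+\kappa Z(\lambda))\,(e^{\lambda t},-e^{s_0t}).
\]
As $Z(\lambda)>0$, the vectors $v(t)$ and $w(t)$ are orthogonal elements of $K$. By \eqref{eq:moreau}, $x$ is a non-decaying solution of $\Sigma_K$.

It remains to solve \eqref{eq:balance}. Write $Z=Z_{\rm n}/Z_{\rm d}$, where
\begin{align*}
Z_{\rm n}(s)&=161624s^4+13992s^3+19816s^2+4408s+32,\\
Z_{\rm d}(s)&=182s^5+547s^4+550s^3+188s^2+4s+1.
\end{align*}
For $\lambda\ge0$, the number $c(\lambda)=Z(\lambda)+2/\kappa$ stays in a compact subset of $(0,\infty)$. Let $\rho(\lambda)$ be the largest real part of a root of $Z_{\rm n}+c(\lambda)Z_{\rm d}$. Then $\rho$ is continuous and bounded. If $\rho(0)\ge0$, there is $\lambda\ge0$ with $\rho(\lambda)=\lambda$. This gives \eqref{eq:balance}, because $Z_{\rm d}$ is Hurwitz.

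For $\kappa\ge1$ we have $c:=c(0)\in(32,34]$. Write $(Z_{\rm n}+cZ_{\rm d})(\ii\omega)=E(\omega^2)+\ii\omega O(\omega^2)$, where
\begin{align*}
E(u)&=(547c+161624)u^2-(188c+19816)u+c+32,\\
O(u)&=182c\,u^2-(550c+13992)u+4c+4408.
\end{align*}
Direct substitution gives
\[
E(\tfrac17)=\tfrac{720}{49}(34-c)\ge0,\qquad E'(\tfrac17)>0,\qquad
O(\tfrac17)=\tfrac{496}7(34-c)\ge0,\qquad O'(\tfrac17)<0.
\]
Thus every real root of $E$ is at most $1/7$, and every real root of $O$ is at least $1/7$. If $Z_{\rm n}+cZ_{\rm d}$ were Hurwitz, the Hermite--Biehler theorem would place a root of $O$ strictly between two roots of $E$. Hence $\rho(0)\ge0$. The final assertion follows from Theorem \ref{th:conic}.
\end{proof}

\section{A complete LMI hierarchy for stability analysis}\label{sec:complete}

\subsection{The subadditive LMI}

To certify the example, we need a property of the ReLU that some self-dual cones lack. We use
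\[
\phi(a)+\phi(b)-\phi(a+b)\ge0.
\]
Let $\Z^d_r:=\{-r,\dots,r\}^d$. For each $a\in\Z^d_r$, introduce a scalar variable $p_a$ that stands for $\phi(a^Tg)$. These variables form one layer of auxiliary ReLUs, whose weights do not depend on the plant. Let $q$ be the column of all the linear expressions
\begin{equation}\label{eq:list}
g_j,\qquad p_a,\qquad p_a-a^Tg,\qquad p_a+p_b-p_{a+b},
\end{equation}
where $1\le j\le d$ and all subscripts of $p$ lie in $\Z^d_r$.

\medskip\noindent\textbf{Subadditive LMI $\mathsf S(\alpha,N,r)$:} Find $P\succ0$, $\sigma\ge0$, $Q\in\NN$, a diagonal $J$ and real numbers $\tau_a$ such that
\begin{equation}\label{eq:S}
\dot V+q^TQq+v^TJw+\sum_{a\in\Z^d_r}\tau_a\,p_a(p_a-a^Tg)\prec0\quad\text{as a form in }(\eta,w,p).
\end{equation}

The next theorem is our main result.

\begin{theorem}\label{th:main}
For the system \eqref{eq:sys} with $\|D\|<1$, the following conditions are equivalent.
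\begin{itemize}
\item[(i)] $\Sigma$ is stable.
\item[(ii)] For some $\alpha,N$, the problem $\mathsf F(\alpha,N)$ is feasible when $Q$ is allowed to be copositive.
\item[(iii)] For some $\alpha,N,r$, the LMI $\mathsf S(\alpha,N,r)$ is feasible.
\end{itemize}
If $T$ is a halving time of $\Sigma$, any $\alpha,N$ satisfying \eqref{eq:order} work in (ii). They also work in (iii) for all $r\ge r_0$, where $r_0$ depends only on $m$, $N$, $LT$ and $\|D\|$.
\end{theorem}

\subsection{Subadditivity and complete positivity}

Results on isotone projections \cite{IN86,Nem14} show that a Euclidean self-dual cone is an orthant if its projection is subadditive on the whole space. A single auxiliary layer gives much less. It yields subadditivity only on the span of the $g_j$, and the projection need not preserve that span. The next theorem shows that this is enough for our purpose.

\begin{theorem}\label{th:cp}
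Let $K\subset\cH$ be a self-dual cone and let $g\in K^d$. For $a\in\R^d$, put $p(a):=\Pi_K(a^Tg)$. If
\begin{equation}\label{eq:sub}
p(a)+p(b)-p(a+b)\in K\qquad\forall a,b\in\R^d,
\end{equation}
then $\Gamma(g)$ is completely positive. Conversely, every completely positive matrix arises in this way.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:cp}]
For the converse, take an orthant. For the direct statement, let $\mathbf1$ be the all-ones vector and put $\bar g:=\mathbf1^Tg\in K$. For real $t$, we abbreviate $a\pm t\mathbf1$ to $a\pm t$.

\emph{Step 1: a functional calculus.} This step is modeled on Freudenthal's spectral theorem. Fix $a\in\R^d$ and $y\in K$. By \eqref{eq:sub} and homogeneity, the function $t\mapsto\ip{p(a-t)}y$ is convex. It vanishes for $t\ge\max_ja_j$ and equals $\ip{a^Tg-t\bar g}y$ for $t\le\min_ja_j$. Hence
\begin{equation}\label{eq:nu}
\ip{p(a-t)}y=\int\phi(u-t)\,d\nu_{a,y}(u)
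\end{equation}
for a unique positive measure $\nu_{a,y}$. This measure has mass $\ip{\bar g}y$ and is supported in $I_a:=[\min_ja_j,\max_ja_j]$.

By uniqueness, $\nu_{a,y}$ is additive and positively homogeneous in $y$. Every $y\in\cH$ equals $\Pi_K(y)-\Pi_K(-y)$. So, for continuous $f$, the map $y\mapsto\int f\,d\nu_{a,y}$ extends to a bounded linear functional on $\cH$. Let $f[a]\in\cH$ represent it. Then $f[a]$ is linear in $f$, and
\[
\|f[a]\|\le2\|\bar g\|\max_{I_a}|f|.
\]
If $f\ge0$, then $f[a]\in K^*=K$. From \eqref{eq:nu} and \eqref{eq:moreau}, we get
\[
1[a]=\bar g,\qquad \mathrm{id}[a]=a^Tg,\qquad \phi(\cdot-t)[a]=p(a-t),\qquad \phi(t-\cdot)[a]=p(t-a).
\]
The functions $\phi(\cdot-t)$ span a dense subspace of the continuous functions on any compact interval. Checking on them gives
\begin{equation}\label{eq:scale}
f[\lambda a]=f(\lambda\,\cdot)[a]\qquad(\lambda\in\R).
\end{equation}

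\emph{Step 2: an addition formula.} Fix $a,b\in\R^d$ and $0<h\le1$. For $k\in\Z$, put
\[
\Lambda_k(u):=\phi(1-|u/h-k|),\qquad y_k:=\Lambda_k[b]\in K.
\]
Only finitely many $y_k$ are nonzero, and $\sum_ky_k=\bar g$. Since $h\Lambda_k\le\phi((k+1)h-\cdot)$, we have $p((k+1)h-b)-hy_k\in K$. Take the inner product with $p(b-(k+1)h)$, which lies in $K$ and is orthogonal to $p((k+1)h-b)$. This proves the first of the relations
\[
\ip{p(b-(k+1)h)}{y_k}=0,\qquad \ip{p((k-1)h-b)}{y_k}=0.
\]
The second follows in the same way from $h\Lambda_k\le\phi(\cdot-(k-1)h)$. Now \eqref{eq:sub} gives, for every real $t$,
\[
\ip{p(a+(k-1)h-t)}{y_k}\le\ip{p(a+b-t)}{y_k}\le\ip{p(a+(k+1)h-t)}{y_k}.
\]
By \eqref{eq:nu}, both outer terms are within $h\ip{\bar g}{y_k}$ of $\ip{p(a+kh-t)}{y_k}$. Summing over $k$, we obtain
\begin{equation}\label{eq:add}
\ip{f[a+b]}{\bar g}=\lim_{h\to0}\sum_k\ip{f(\cdot+kh)[a]}{y_k}
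\end{equation}
for $f=\phi(\cdot-t)$. Each sum on the right integrates $f$ against a positive measure of mass $\|\bar g\|^2$, supported in a compact interval independent of $h$. By density, \eqref{eq:add} holds for every continuous $f$.

Complexify $\cH$ and extend the inner product bilinearly. Put
\[
\chi(a):=e^{\ii\,\cdot}[a],\qquad \psi(a):=\ip{\chi(a)}{\bar g}.
\]
For $f(u)=e^{\ii u}$, the sum in \eqref{eq:add} is $\ip{\chi(a)}{\sum_ke^{\ii kh}y_k}$. The interpolants $\sum_ke^{\ii kh}\Lambda_k$ converge uniformly to $f$, so the second vector tends to $\chi(b)$. Therefore
\begin{equation}\label{eq:char}
\psi(a+b)=\ip{\chi(a)}{\chi(b)}.
\end{equation}

\emph{Step 3: a representing measure.} By \eqref{eq:scale}, $\chi(-b)=\overline{\chi(b)}$. Thus \eqref{eq:char} shows that the kernel $\psi(a-b)$ is positive semidefinite. Also $|\psi(a)-\psi(0)|\le\|\bar g\|^2\max_j|a_j|$, so $\psi$ is continuous at zero. By Bochner's theorem, there is a finite positive measure $\mu$ on $\R^d$ with
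\[
\psi(a)=\int e^{\ii a^T\zeta}\,d\mu(\zeta).
\]
Let $e_j$ be the $j$th unit vector. By \eqref{eq:scale}, $\psi(\lambda e_j)=\int e^{\ii\lambda u}\,d\nu_{e_j,\bar g}(u)$. So the $j$th marginal of $\mu$ is $\nu_{e_j,\bar g}$, and $\mu$ is supported in $[0,1]^d$.

Finally, $\chi(\lambda e_j)=\bar g+\ii\lambda g_j+O(\lambda^2)$, while \eqref{eq:char} gives
\[
\ip{\chi(\lambda e_j)-\bar g}{\chi(\lambda e_k)-\bar g}=\int(e^{\ii\lambda\zeta_j}-1)(e^{\ii\lambda\zeta_k}-1)\,d\mu(\zeta).
\]
Divide by $-\lambda^2$ and let $\lambda\to0$. We get $\Gamma(g)=\int\zeta\zeta^T\,d\mu(\zeta)$, which is completely positive.
\end{proof}

The LMI provides subadditivity only on a finite grid. Call a family of vectors $g_j$ and $p_a$, with $a\in\Z^d_r$, \emph{$r$-admissible} if the vectors \eqref{eq:list} form an acute set and $\ip{p_a}{p_a-a^Tg}=0$ for all $a$.

\begin{lemma}\label{le:finite}
For each $d$ and $\theta>0$ there is $r_0(d,\theta)$ with the following property. Let $r\ge r_0(d,\theta)$, and let an $r$-admissible family in a Euclidean space be given. After enlarging the space, there is an orthonormal basis whose nonnegative orthant $K$ satisfies $\operatorname{dist}(g,K^d)\le\theta\|g\|$.
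\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:finite}]
We first claim that, for large $r$, every $r$-admissible family admits a completely positive $Y$ with
\[
\|\Gamma(g)^{1/2}-Y^{1/2}\|_F\le\theta\|g\|,
\]
where $\|\cdot\|_F$ is the Frobenius norm. If not, take counterexamples with $r\to\infty$ and $\|g\|=1$. Complementarity gives $\|p_a\|\le\|a^Tg\|\le\|a\|$. Along a diagonal subsequence, all inner products converge. The limits are realized by vectors $g_j$ and $p_a$, $a\in\Z^d$, in a Hilbert space, and this family is admissible for every $r$.

Choose a self-dual cone $K'$ containing all the corresponding vectors \eqref{eq:list}. By \eqref{eq:moreau}, $p_a=\Pi_{K'}(a^Tg)$. Hence \eqref{eq:sub} holds for $K'$ and integer $a,b$. It extends to real $a,b$ by homogeneity and continuity. By Theorem \ref{th:cp}, the limit of the Gram matrices $\Gamma(g)$ is completely positive. Since the matrix square root is continuous, this is a contradiction.

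Now enlarge the given space and choose an isometry $U$ from $\R^d$ into it with $U\Gamma(g)^{1/2}e_j=g_j$. Put $g'_j=UY^{1/2}e_j$. Then $\|g-g'\|\le\theta\|g\|$ and $\Gamma(g')=Y$. As $Y$ is the Gram matrix of nonnegative vectors, the $g'_j$ have nonnegative coordinates in a suitable orthonormal basis, after a further enlargement if necessary.
\end{proof}

\subsection{Proof of completeness}

\begin{proof}[Proof of Theorem \ref{th:main}]
Along a solution of $\Sigma$, start the filters at zero and set $p_a=\phi(a^Tg)$. Then $g\ge0$, $q\ge0$, and all complementarity terms vanish. Either of (ii) and (iii) therefore gives \eqref{eq:lyap}, and hence (i).

Conversely, let $T$ be a halving time of $\Sigma$ and assume \eqref{eq:order}. Then $T$ is a halving time of $\Sigma_K$ for every orthant $K$.

Suppose the problem in (ii) is infeasible. The separation argument of Lemma \ref{le:dual} gives a nonzero solution of \eqref{eq:d1}--\eqref{eq:d3} for which $\Gamma(g)$ is completely positive. By Lemma \ref{le:euler}(a), we may normalize $\|x\|=1$. After enlarging the space, the entries of $g$ lie in an orthant. This contradicts Lemma \ref{le:euler}(b).

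For (iii), put $\varepsilon=\delta e^{-4LT}/25$ and let $r\ge r_0(d,\varepsilon/\sqrt{N+1})$. Suppose $\mathsf S(\alpha,N,r)$ is infeasible. The same separation argument gives $(\eta,w,p)\ne0$ such that \eqref{eq:d1}--\eqref{eq:d3} hold and $(g,p)$ is $r$-admissible.

If $x=0$, then $(\eta,w)=0$ by Lemma \ref{le:euler}(a), and complementarity forces $p=0$. So we may normalize $\|x\|=1$. Then $\|g\|\le\ell\sqrt{N+1}$. Lemma \ref{le:finite} provides an orthant $K$ with $\operatorname{dist}(g,K^d)\le\varepsilon\ell$. This again contradicts Lemma \ref{le:euler}(b).
\end{proof}

\begin{remark}
The last family in \eqref{eq:list} cannot be omitted. Without it, the substitution $p_a=\Pi_K(a^Tg)$ shows that \eqref{eq:S} implies conic stability. The example of Theorem \ref{th:gap} with $\kappa\ge1$ would then fail at every order.
\end{remark}

\begin{remark}
Replacing $A$ by $A-\lambda I$ multiplies all trajectories by $e^{-\lambda t}$. Hence the infimum of those $\lambda$ for which the shifted system passes some subadditive LMI is the worst-case exponential growth rate of $\Sigma$. This holds whether or not the rate is attained along a ray.
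\end{remark}

\section{Conclusion}

For continuous-time bias-free ReLU loops with $\|D\|<1$, nonnegative multipliers with positive filters test exactly stability over all self-dual cones. This property is strictly stronger than stability, even for one ReLU, and auxiliary networks do not change it. Adding subadditivity on one auxiliary layer gives a necessary and sufficient hierarchy.

The orders supplied by the proofs are far too large for computation. The filter length is exponential in $LT$, the auxiliary layer has $(2r+1)^d$ units, and $r_0$ comes from a compactness argument. Any subfamily of \eqref{eq:list} still gives a valid stability test. It remains to be seen whether a small effective subfamily can be selected from the dual solution.

\end{document}
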